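# Barrier Strategies Stochastically Dominate All Dividend Strategies in the Brownian Risk Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In de Finetti's dividend problem a firm pays out a Brownian surplus until ruin, and its shareholders receive the present value of the payments. A constant barrier maximizes the mean of this random return. We study its whole distribution. We prove that every strategy is dominated, in the usual stochastic order, by a barrier strategy: one that makes an initial payment and is afterwards governed by a single threshold, depending on time and on the discounted dividends already paid. Barrier strategies are therefore optimal for quantiles, target probabilities, conditional value-at-risk and rank-dependent utility. They also solve the expected utility problem raised by Gerber and Shiu in 2004, without concavity or smoothness assumptions. The proof combines a single-crossing property of the level sets of the value function with free boundary estimates that are uniform over all utilities.

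## 1 Introduction

In the dividend problem of de Finetti (1957), a firm weighs early payments against early ruin. When its surplus is a Brownian motion with drift, the expected present value of dividends is maximized by paying out everything above a constant barrier (Shreve et al., 1984; Jeanblanc-Picqué and Shiryaev, 1995; Asmussen and Taksar, 1997).

Much less is known about other statistics of the present value. Gerber and Shiu (2004) proposed maximizing its expected utility. For exponential utility, Grandits et al. (2007) showed that a time-dependent barrier is optimal provided a certain integral equation has a solution. Bäuerle and Jaśkiewicz (2015) record the problem as open and study it in discrete time, obtaining band policies for exponential utility and partial results for power utility. Eisenberg and Krühner (2023) bound the suboptimality of given strategies for exponential utility and bounded payment rates. We know of no published structure theorem in this model for nonconcave utilities, quantiles or rank-dependent criteria.

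This paper treats all increasing criteria at once, by showing that barrier strategies attain every return *distribution* that is not stochastically dominated. The state process comes from the distributional reinforcement learning theory of Wiltzer et al. (2022). They add time and the accumulated return to the state, so that the law of the return solves a linear Kolmogorov equation. They then pass from the distribution function to its level sets, the quantiles. We apply the first idea to a singular control problem, and our use of level sets resembles the second, although none of their theorems is needed. Similar state augmentations appear in discrete time (Bäuerle and Rieder, 2014).

**Single crossing of level sets.** For a general utility the value function need not be concave, so the classical route to a barrier is unavailable. We show that its level sets nevertheless have a single-crossing property, of the kind studied by Milgrom and Shannon (1994). The proof uses a variation-diminishing argument (Karlin, 1968).

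**Estimates that do not depend on the utility.** We bound how quickly the barrier can fall and how quickly value can decay below it. The argument adapts nondegeneracy estimates for obstacle problems (Caffarelli, 1998).

**From utilities to distributions.** Following the idea of Arrow et al. (1953), we approach undominated laws by maximizers of smooth utilities. These utilities may degenerate arbitrarily, and the main difficulty is to show that a single barrier survives in the limit.

## 2 Setting

Fix $\mu\in\mathbb R$ and $\sigma,\beta>0$, and write
$$c_t=e^{-\beta t},\qquad L=\mu\partial_x+\tfrac12\sigma^2\partial_x^2,\qquad \mathscr L=\partial_t+L .$$
A continuous function is *caloric* if $\mathscr Lu=0$, and *supercaloric* if $\mathscr Lu\le0$ in distributions. We use interior derivative estimates, analyticity in $x$ and the strong maximum principle for caloric functions. Since the equation runs backward, these hold up to and including the earliest time of a rectangle. The letters $C,\kappa$ denote positive constants.

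### 2.1 Dividend strategies

A *strategy from* $x\ge0$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$, and an adapted, nondecreasing, right-continuous process $D\ge0$, with $D_{0-}=0$. Put
$$Z_s=x+\mu s+\sigma B_s,\qquad \tau=\inf\{s:D_s\ge Z_s\}.$$
We require $D_s=Z_\tau$ for $s\ge\tau$. The surplus, the truncated return and the return are
$$X_s=Z_{s\wedge\tau}-D_s,\qquad G_s=\int_{[0,s]}c_v\,dD_v,\qquad R=G_\infty .$$
The liquidation value $Y_s=G_s+c_sX_s$ is continuous, because
$$Y_s=x+\int_0^{s\wedge\tau}c_v\,(dZ_v-\beta X_v\,dv).\tag{1}$$

For $0\le m<R$, the strategy *passes the level* $m$ at the following time and surplus:
$$T_m=\inf\{s:G_s>m\},\qquad X^{(m)}=(Y_{T_m}-m)/c_{T_m}>0 .$$
This treats a lump sum as if it were paid one unit at a time. Both quantities are right-continuous in $m$.

### 2.2 Barriers and return distributions

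**Definition 1 (Barrier strategy).** A *barrier* is an upper semicontinuous function $b:[0,\infty)^2\to[0,\infty]$. A strategy *follows* $b$ if, almost surely,

- **(B1)** $X_s\le b(s,G_s)$ for all $s\ge0$;
- **(B2)** $X^{(m)}\ge b(T_m,m)$ for all $m\in[G_0,R)$.

A *barrier strategy* is one that follows some barrier.

After its initial payment, which may be random, such a strategy never stays above the barrier and never pays below it. For constant $b$ this is ordinary reflection. In general, barrier strategies retain the monotonicity that distinguishes reflection from band strategies.

**Proposition 1.** *Let two strategies from $x<x'$ share a Brownian motion and follow the same barrier, with $G_0\le G_0'$. Then $G_s\le G_s'$ for $s\le\tau\wedge\tau'$.*

Our main result is the following.

**Theorem 1 (Dominance of barrier strategies).** *For every strategy from $x$, with return $R$, there is a barrier strategy from $x$ whose return $R^*$ satisfies*
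$$\mathsf P(R^*>z)\ge\mathsf P(R>z)\qquad\text{for all }z.$$

Theorem 1 is proved in §4. Proofs not given in the text are in Appendix A.

## 3 Level Sets of the Value Function

### 3.1 The Value of a Smooth Utility

We start with a compactness statement of a standard type (compare Haussmann and Suo, 1995).

**Lemma 1.** *Given strategies from $x_n\to x$, a subsequence can be realized on one probability space together with a strategy from $x$, so that $R^n\to R$ in probability and, almost surely, $Y^n\to Y$ locally uniformly and $G^n_s\to G_s$ at every continuity time $s>0$ of $G$.*

Let $\mathcal U$ be the set of $U\in C^2(\mathbb R)$ with $U'>0$ and $U,U',U''$ bounded. For $U\in\mathcal U$, $t,g\in\mathbb R$ and $x\ge0$, define
$$V(t,x,g)=\sup\mathbf E\,U(g+c_tR),$$
where the supremum is over strategies from $x$. It is attained by Lemma 1. The corresponding state is $S_s=(t+s,X_s,g+c_tG_s)$, the *truncated return process* of Wiltzer et al. (2022).

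Clearly $V(t,0,g)=U(g)$. Also $V$ is nonincreasing in $t$, nondecreasing in $x$ and strictly increasing in $g$. Since one may pay immediately,
$$V(t,x,g)\le V(t,x,g')\le V\big(t,\,x+(g'-g)/c_t,\,g\big)\qquad(g'\ge g).\tag{2}$$

**Lemma 2.** *The function $V$ is continuous. For every strategy and finite stopping time $\theta$,*
$$V(t,x,g)\ge\mathbf E\,V(S_\theta),\quad\text{with equality for optimal strategies.}\tag{3}$$
*On $\{x>0\}$, $V$ is locally Lipschitz, and supercaloric in $(t,x)$. The derivative $p=V_x$ is continuous there, with $p\le C_Uc_t(1+1/x)$. The right derivative $q=\partial_g^+V$ is positive and upper semicontinuous.*

The marginal loss from paying is therefore the lower semicontinuous function
$$w=p-c_tq\ge0 .$$
Indeed, $-w$ is the right derivative of $a\mapsto V(t,x-a,g+c_ta)$. In particular $V$ is constant along any payment segment on which $w=0$.

### 3.2 Single Crossing

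The next theorem says that if exchanging surplus $a$ for return $g'-g$ is worthwhile, it remains worthwhile for a richer firm. It concerns only the level sets of $V$.

**Theorem 2 (Single crossing).** *For $a>0$ and $0\le y\le y'$,*
$$V(t,y+a,g)\le V(t,y,g')\quad\Longrightarrow\quad V(t,y'+a,g)\le V(t,y',g').$$

**Proposition 2.** *The open set $\mathcal C=\{x>0,\ w>0\}$ has the form $\{0<x<b_U(t,g)\}$. Every optimal strategy almost surely*

1. *passes no level at a state in $\mathcal C$, and*
2. *satisfies $S_s\in\overline{\mathcal C}$ for all $s<\tau$.*

*Moreover, $V(\cdot,\cdot,g)$ is caloric on the section of $\mathcal C$ at $g$.*

### 3.3 Estimates That Do Not Depend on the Utility

The first estimate compares values at different times.

**Lemma 3.** *Let $x',M,\varepsilon>0$. The following hold uniformly in $U\in\mathcal U$, $g\in\mathbb R$ and $x\le M$.*

1. *There is $T>0$ such that $V(t+T,x,g)\le V(t,x',g)$ for all $t$.*
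2. *Fix $s<t_*$. As $t,t'\to t_*$, uniformly in $g'\in[g,g+M]$,*
$$V(t,x,g')\le V(t',x+\varepsilon,g')+o(1)\,\big[V(s,x',g)-U(g)\big].$$

The second controls the region below the barrier.

**Lemma 4.** *For $0<\ell<\ell'$ there are $\eta,C>0$, depending only on $\ell,\ell',\mu,\sigma,\beta$, with the following property. If $b_U(t,g)>\ell'$, then $b_U(t+s,g)>\ell$ for $0\le s\le\eta$, and*
$$\int_0^\eta N(s)\,ds\le C\,N(\eta),\qquad\text{where } N(s)=V(t+s,\ell,g)-U(g).$$

## 4 From Utilities to Distributions

The estimates of §3.3 allow us to take limits without any convergence of the utilities.

**Theorem 3 (Closure).** *For each $n$, let a strategy from $x$ maximize $\mathbf E\,U_n(R)$ for some $U_n\in\mathcal U$. Then every limit in the sense of Lemma 1 is a barrier strategy.*

*Proof of Theorem 1.* The set $\mathcal A$ of laws of returns from $x$ is weakly compact by Lemma 1. It is convex, since a coin may be tossed at time $0$. Let $\nu\in\mathcal A$ be the law of $R$.

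Enumerate the functions $y\mapsto(1+e^{-k(y-z)})^{-1}$, with $k\in\{1,2,\dots\}$ and $z\in\mathbb Q$. Multiply them by positive constants to obtain functions $\psi_1,\psi_2,\dots$ of $C^2$ norm at most one. Let $\nu_n$ minimize over $\mathcal A$ the continuous functional
$$\Psi_n(\nu')=\sum_{j\ge1}2^{-j}\exp\Big(n\int\psi_j\,d(\nu-\nu')\Big).$$
Differentiating along segments in $\mathcal A$ shows that $\nu_n$ maximizes the expectation of
$$U_n=\sum_{j\ge1}2^{-j}\exp\Big(n\int\psi_j\,d(\nu-\nu_n)\Big)\psi_j\ \in\ \mathcal U .$$
Since $\Psi_n(\nu_n)\le\Psi_n(\nu)=1$, we also have
$$\int\psi_j\,d\nu_n\ge\int\psi_j\,d\nu-\frac{j\log2}{n}.$$

By Lemma 1 and Theorem 3, a subsequence of $(\nu_n)$ converges to the law $\nu^*$ of the return of a barrier strategy. Then $\int\psi_j\,d\nu^*\ge\int\psi_j\,d\nu$ for every $j$. Letting $k\to\infty$ gives $\nu^*[z,\infty)\ge\nu(z,\infty)$ for rational $z$. Approximating any real $z$ strictly from above completes the proof. ∎

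## 5 Consequences for Risk-Sensitive Criteria

**Corollary 1.** *Let $\mathcal J:\mathcal A\to[-\infty,\infty)$ be nondecreasing in the stochastic order and weakly upper semicontinuous. Then a barrier strategy maximizes $\mathcal J$. The same holds under any feasible family of lower bounds on other such functionals.*

*Proof.* A maximizer exists by compactness. Apply Theorem 1 to it. ∎

By (1), the laws in $\mathcal A$ have uniformly sub-Gaussian tails. The corollary therefore covers:

- target probabilities $\mathsf P(R\ge z)$ and quantiles $\sup\{z:\mathsf P(R\ge z)\ge\alpha\}$, for $0<\alpha<1$;
- $\mathbf E\,U(R)$ for every nondecreasing, upper semicontinuous $U:[0,\infty)\to[-\infty,\infty)$ of at most exponential growth;
- rank-dependent utilities $\int_0^\infty f\big(\mathsf P(U(R)\ge y)\big)\,dy$, for such $U\ge0$ and nondecreasing Hölder continuous $f$ with $f(0)=0$. Conditional value-at-risk is the case $U(y)=y$, $f(r)=(r-1+\alpha)^+/\alpha$.

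**Remark 1.** Suppose $U\in\mathcal U$ is exponential on $[-1,\infty)$. Then $b_U(t,g)=b(t)$ for $g>-1$. By lower semicontinuity and Lemma 4, $b$ is left-continuous, so it has at most countably many discontinuities. Paying $(x-b(0))^+$ at once costs nothing, and Proposition 2 then forces $D_s=\sup_{v\le s\wedge\tau}(Z_v-b(v))^+$. Thus reflection at a time-dependent barrier is optimal without the hypothesis of Grandits et al. (2007).

## 6 Conclusion

In the Brownian model, the optimality of barriers does not depend on the shareholders' attitude to risk. It is enough that they prefer larger returns. Theorem 1 is a structure theorem: it gives no formula for the barrier, asserts neither continuity nor uniqueness, and permits a random initial payment. Whether that randomization is ever necessary remains open.

## References

Arrow, K. J., Barankin, E. W., and Blackwell, D. Admissible points of convex sets. In *Contributions to the Theory of Games II*, 87–91, 1953.

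Asmussen, S. and Taksar, M. Controlled diffusion models for optimal dividend pay-out. *Insurance Math. Econom.* 20, 1–15, 1997.

Bäuerle, N. and Jaśkiewicz, A. Risk-sensitive dividend problems. *European J. Oper. Res.* 242, 161–171, 2015. arXiv:1306.4442.

Bäuerle, N. and Rieder, U. More risk-sensitive Markov decision processes. *Math. Oper. Res.* 39, 105–120, 2014.

Caffarelli, L. The obstacle problem revisited. *J. Fourier Anal. Appl.* 4, 383–402, 1998.

de Finetti, B. Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth Int. Congress of Actuaries* 2, 433–443, 1957.

Eisenberg, J. and Krühner, P. Measuring the suboptimality of dividend controls in a Brownian risk model. *Adv. Appl. Probab.* 55, 1442–1472, 2023.

Gerber, H. U. and Shiu, E. S. W. Optimal dividends: analysis with Brownian motion. *N. Am. Actuar. J.* 8(1), 1–20, 2004.

Grandits, P., Hubalek, F., Schachermayer, W., and Žigo, M. Optimal expected exponential utility of dividend payments in a Brownian risk model. *Scand. Actuar. J.* 2007(2), 73–107, 2007.

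Haussmann, U. G. and Suo, W. Singular optimal stochastic controls I, II. *SIAM J. Control Optim.* 33, 916–959, 1995.

Jeanblanc-Picqué, M. and Shiryaev, A. N. Optimization of the flow of dividends. *Russian Math. Surveys* 50, 257–277, 1995.

Karlin, S. *Total Positivity*. Stanford University Press, 1968.

Milgrom, P. and Shannon, C. Monotone comparative statics. *Econometrica* 62, 157–180, 1994.

Shreve, S. E., Lehoczky, J. P., and Gaver, D. P. Optimal consumption for general diffusions with absorbing and reflecting barriers. *SIAM J. Control Optim.* 22, 55–75, 1984.

Wiltzer, H., Meger, D., and Bellemare, M. G. Distributional Hamilton-Jacobi-Bellman equations for continuous-time reinforcement learning. *ICML*, 2022. arXiv:2205.12184.

## A Proofs

### A.1 Proofs of Results in §2 and §3

**Proof of Proposition 1.** Let $s_1$ be the first time at which $Y=Y'$. Suppose $G_s>G'_s$ for some $s<s_1$. The nondecreasing map $m\mapsto G'_{T_m}$ sends $[G_0',G_s']$ into itself, so it has a fixed point $m$. Then (B1) and (B2) give
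$$Y'_{T_m}-m\le c_{T_m}b(T_m,m)\le Y_{T_m}-m,$$
which contradicts $T_m<s_1$. So $G\le G'$ before $s_1$. The identity $e^{\beta s}Y_s=Z_{s\wedge\tau}+\beta\int_0^se^{\beta v}G_v\,dv$ then shows that $s_1$ cannot be a finite time at most $\tau\wedge\tau'$. ∎

**Proof of Lemma 1.** Since $D^n_s\le\sup_{v\le s}Z^n_v$, the triples $(Z^n,dD^n,\tau^n)$ are tight. Here we use locally uniform convergence, vague convergence and the topology of $[0,\infty]$. Skorokhod's representation gives an almost sure subsequential limit $(Z,dD,\tau')$.

The increments of $Z$ after $s$ are independent of $(Z_v,\int_0^vD_r\,dr)_{v\le s}$, because independence passes to the limit. So $Z$ is a Brownian motion with drift in the usual augmentation of the filtration generated by these processes, and $D$ is adapted to it.

We have $D_s\le Z_{s\wedge\tau'}$, with equality for $s\ge\tau'$. This holds first at continuity times and then everywhere by right-continuity. Hence $\tau\le\tau'$. On $[\tau,\tau')$ we have $Z_s\ge D_\tau\ge Z_\tau$, so the strong Markov property gives $\tau=\tau'$ almost surely. Thus the limit is a strategy.

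The stated convergences follow from
$$G_s=c_sD_s+\beta\int_0^sc_vD_v\,dv,\qquad Y_s=c_sZ_{s\wedge\tau}+\beta\int_0^sc_vD_v\,dv,$$
and the bound $\mathbf E(R^n-G^n_s)\le C(1+s)c_s$. ∎

**Proof of Lemma 2.** *Scaling.* Fix $x>0$. By monotone convergence it suffices to consider strategies that pay nothing after some integer time $T$. For $\lambda\in[1/2,2]$, put
$$k=(\lambda-1)\mu/\sigma,\qquad d\mathsf P^\lambda=e^{kB_T-k^2T/2}d\mathsf P.$$
Under $\mathsf P^\lambda$, the pair $(\lambda Z_{s/\lambda^2},\lambda D_{s/\lambda^2})$, $s\le\lambda^2T$, defines a strategy from $\lambda x$. Every finite-horizon strategy from $\lambda x$ arises this way. Hence
$$V(t,\lambda x,g)=\sup\mathbf E^\lambda H_T,\qquad H_n=U\Big(g+c_t\lambda\int_{[0,n]}e^{-\beta\lambda^2s}dD_s\Big).$$

The derivatives of $\mathbf E^\lambda H_T$ in $(t,\lambda,g)$ of order at most two are linear combinations of terms $\mathbf E^\lambda\partial^\alpha H_T$ with $|\alpha|\le2$, and terms
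$$\mathbf E^\lambda[M_T\,\partial^\alpha H_T]=\sum_{n<T}\mathbf E^\lambda\big[M_{n+1}\,\partial^\alpha(H_{n+1}-H_n)\big],\qquad|\alpha|\le1 .$$
Here $M_s$ is one of the $\mathsf P^\lambda$-martingales $B_s-ks$ and $(B_s-ks)^2-s$. Since $D_s\le\sup_{v\le s}Z_v$, terms of the first kind are bounded, and the $n$th summand is bounded by a polynomial in $n$ times $e^{-\beta n/4}$. These bounds are locally uniform in $(t,\lambda,g)$ and independent of the strategy and of $T$. For the first derivative in $\lambda$ they give $C_Uc_t(1+x)$.

So $V$ is locally Lipschitz and locally semiconvex on $\{x>0\}$. It is continuous at $x=0$ by Lemma 1 and the inequality $V\ge U(g)$.

*Dynamic programming.* Conditionally on $\mathcal F_\theta$, the shifted process is a strategy from $X_\theta$. Hence $\mathbf E\,U(g+c_tR)\le\mathbf E\,V(S_\theta)$. Conversely, at time $\theta$ one may pay down to a nearby point of a fine countable grid and use a strategy that is optimal there. Continuity gives $\mathbf E\,V(S_\theta)\le V(t,x,g)$. This proves (3). Paying nothing shows that $V$ is supercaloric.

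*Derivatives.* Supercaloricity and the Lipschitz bound give a local upper bound on $V_{xx}$, and semiconvexity gives a lower bound. By continuity, these bounds hold for each fixed $(t,g)$. So $p$ exists and is jointly continuous. Semiconvexity shows that $q$ exists and is upper semicontinuous. Finally, $q\ge\mathbf E\,U'(g+c_tR)>0$ for an optimal $R$. ∎

**Proof of Theorem 2.** *A lattice problem.* Fix $\delta>0$. Starting from $\theta_0=0$, toss an independent fair coin at each step. On tails put $\theta_{n+1}=\theta_n$. On heads let $\theta_{n+1}$ be the next time at which $Z$ has moved by $\delta$. Then $Z_{\theta_n}/\delta$ is a random walk whose step probabilities satisfy $\pi_0=\pi_1+\pi_{-1}=1/2$. In particular $\pi_0^2\ge\pi_1\pi_{-1}$.

Put $h=\mathbf E\theta_1$ and $\gamma_n=\delta c_{t+nh}$. For a horizon $H$, the lattice dividend problem has the values $v_H(i,g)=U(g+i\gamma_H)$ and
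$$v_n(i,g)=\max_{0\le j\le i}\bar v_n(i-j,g+j\gamma_n),$$
where
$$\bar v_n(0,g)=U(g),\qquad \bar v_n(i,g)=\sum_{j=-1}^1\pi_jv_{n+1}(i+j,g)\quad(i\ge1).$$
By backward induction, $v_n$ is strictly increasing in $g$ and $v_n\ge v_{n+1}$. We claim that, for integers $1\le a\le i$,
$$v_n(i,g)\le v_n(i-a,g')\quad\Longrightarrow\quad v_n(i+1,g)\le v_n(i+1-a,g').\tag{4}$$

This is clear for $n=H$. Assume (4) at $n+1$, and assume its hypothesis at $n$. Since $v_n(i-a,g+a\gamma_n)\le v_n(i,g)$, we have $g'\ge g+a\gamma_n$.

Let $j$ be an optimal payment at $(i+1,g)$. If $j\ge a$, then $v_n(i+1,g)=v_n(i+1-a,g+a\gamma_n)$, and the conclusion follows. Otherwise replace $(i,a,g)$ by $(i-j,a-j,g+j\gamma_n)$. Next let $j'$ be optimal at $(i-a,g')$, and replace $(a,g')$ by $(a+j',g'+j'\gamma_n)$. Both replacements preserve the hypothesis, and the new conclusion implies the old one. We may therefore assume
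$$v_n(i+1,g)=\bar v_n(i+1,g),\qquad v_n(i-a,g')=\bar v_n(i-a,g').$$

Put $d(j)=v_{n+1}(j,g)-v_{n+1}(j-a,g')$ for $j\ge a$. By the induction hypothesis, $d$ stays nonpositive once it is nonpositive. It suffices to prove
$$\pi_1d(i+2)+\pi_0d(i+1)+\pi_{-1}d(i)\le0.\tag{5}$$
This holds if $d(i)\le0$. That includes the case $i=a$, because then $v_{n+1}(a,g)\le v_n(a,g)\le U(g')$.

In the remaining case $i>a$, $d(i)>0$ and $d(i-1)>0$. The hypothesis gives
$$\pi_1d(i+1)+\pi_0d(i)+\pi_{-1}d(i-1)\le0.$$
Thus $d(i+1)\le-\pi_0d(i)/\pi_1$ and $d(i+2)\le0$. The left side of (5) is then at most $(\pi_{-1}-\pi_0^2/\pi_1)d(i)\le0$. This proves (4).

*Passage to the limit.* Let $\delta\to0$, $Hh\to\infty$ and $i\delta\to x>0$. We show that $v_0(i,g)\to V(t,x,g)$.

Interpolated linearly with time step $h$, the walks converge in law to $Z$. They satisfy the same moment bounds, and they reach ruin without overshoot. The proof of Lemma 1 therefore applies to optimal lattice strategies and gives $\limsup v_0\le V$.

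Conversely, take a strategy $D$ from some $x'<x$. Let the lattice firm have paid $\delta\lfloor D_{\theta_n}/\delta\rfloor$ by step $n<H$. Once $i\delta\ge x'+3\delta$, it remains solvent through the first step with $\theta_n\ge\tau$, after which no further payments are required. We have $\theta_{\lfloor s/h\rfloor}\to s$ locally uniformly in probability, and $R=\beta\int_0^\infty c_sD_s\,ds$. Fatou's lemma gives $\liminf v_0\ge\mathbf E\,U(g+c_tR)$. Now optimize over $D$ and let $x'\uparrow x$.

Iterating (4) proves the theorem when its hypothesis is strict and $y>0$. The general case follows by increasing $g'$ slightly and using continuity. ∎

**Proof of Proposition 2.** Suppose $w(t,x,g)=0$, and let $\lambda>c_t$. Then $V(t,x,g)\le V(t,x-a,g+\lambda a)$ for small $a>0$. By Theorem 2 the same holds at every $x'>x$, so $p\le\lambda q$ there. Hence $w(t,x',g)=0$, and $\mathcal C$ has the stated form.

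Near a point of $\{x>0\}\setminus\overline{\mathcal C}$, we have $V(t,x,g)=V(t,x-\alpha/c_t,g+\alpha)$ for a fixed small $\alpha>0$. Differentiating in distributions and using supercaloricity gives
$$\mathscr LV\le-\beta\alpha p/c_t\le-\kappa\quad\text{near that point.}\tag{6}$$

Let $V^\varepsilon$ be a mollification of $V$ that averages over earlier times and larger surpluses. It has bounded derivatives on $\{x\ge0\}$, and $\mathscr LV^\varepsilon\le0$. Since $c_t$ decreases, the function $w^\varepsilon=V^\varepsilon_x-c_tV_g^\varepsilon$ is at least the mollification of $w$. So $w^\varepsilon\ge0$, and $\liminf w^\varepsilon\ge w$ on $\{x>0\}$.

Write $\Sigma_m=(t+T_m,X^{(m)},g+c_tm)$. Itô's formula gives
$$V^\varepsilon(t,x,g)-\mathbf E\,V^\varepsilon(S_{n\wedge\tau})=\mathbf E\int_0^{n\wedge\tau}(-\mathscr LV^\varepsilon)(S_s)\,ds+\mathbf E\int_0^{G_n}w^\varepsilon(\Sigma_m)e^{\beta T_m}\,dm .$$
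For an optimal strategy, the left side tends to zero by (3). Fatou's lemma and (6) give assertions 1 and 2 for almost every $m$ and $s$. Right-continuity extends them to all $m$ and $s$, because both assert membership in a closed set.

Assertion 1 with $m=0$ shows that an optimal strategy started in $\mathcal C$ pays nothing before leaving $\mathcal C$. So (3) gives the mean value property on small rectangles, and $V(\cdot,\cdot,g)$ is caloric there. ∎

**Proof of Lemma 3.** By (1),
$$R\le x+\mu^+/\beta+\sigma\sup_s\int_0^sc_v\,dB_v .$$
Hence $\log\mathsf P(R>z)\le-(1+o(1))\beta z^2/\sigma^2$ as $z\to\infty$, uniformly over strategies from $x\le M$.

Let $R'\ge x'/2$ be the return of the strategy from $x'$ that pays out everything above $x'/2$. Fix $H>0$, and put $A=\int_0^Hc_v^2\,dv$. For $k>0$, consider the event that $Z_s-x'$ stays within $x'/8$ of $k\int_0^sc_v\,dv$ on $[0,H]$. On this event there is no ruin before $H$, and (1) gives $R'\ge kA-C$. By the Cameron–Martin formula and symmetry, its probability is at least
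$$\kappa\exp\Big(-\frac1{2\sigma^2}\int_0^H(kc_v-\mu)^2dv\Big),$$
with $\kappa$ independent of $k$. Since $A\to1/(2\beta)$ as $H\to\infty$, we obtain $\log\mathsf P(R'>z)\ge-(1+o(1))\beta z^2/\sigma^2$. Consequently, for each $\lambda>1$,
$$\mathsf P(R>z)=o\big(\mathsf P(\lambda R'>z)\big),\quad\text{uniformly over strategies from }x\le M.\tag{7}$$

Together with $R'\ge x'/2$, this shows that $e^{\beta T}R'$ stochastically dominates every such $R$ when $T$ is large. Assertion 1 follows.

For assertion 2, let $R$ be optimal at $(t,x,g')$. From $(t',x+\varepsilon,g')$, pay $\varepsilon$ and then copy that strategy. We have $c_{t'}(R+\varepsilon)\ge c_tR$ unless $R>z_1$, where $z_1\to\infty$ as $t,t'\to t_*$.

Fix $1<\lambda<c_s/c_{t_*}$, and put $F(r)=U(g+c_sr/\lambda)-U(g)$. On $\{R>z_1\}$ we eventually have $g'+c_tR\le g+c_sR/\lambda$. The loss from copying is therefore at most $\mathbf E[F(R);R>z_1]$. Since $F$ is nonnegative and increasing, (7) bounds this by
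$$o(1)\,\mathbf E F(\lambda R')\le o(1)\,[V(s,x',g)-U(g)].\qquad∎$$

**Proof of Lemma 4.** Fix $g$ and omit it from the notation. In this proof $S_s=(t+s,Z_s)$ is the uncontrolled state, started in $\mathcal C$. Let $\theta$ be its exit time from the intersection of $\mathcal C$ with a bounded rectangle away from $x=0$.

Up to $\theta$, both $V(S)$ and $p(S)$ are martingales, while the value at $g+\varepsilon$ is a supermartingale. Fatou's lemma gives $q(S_0)\ge\mathbf E\,q(S_\theta)$, so
$$w(S_0)\le\mathbf E[p(S_\theta)-c_tq(S_\theta)].$$
The expression in brackets is at most $w(S_\theta)$, and it equals $e^{\beta\theta}w(S_\theta)-(e^{\beta\theta}-1)p(S_\theta)$. Therefore
$$w(S_0)\le\mathbf E\,w(S_\theta),\qquad \beta\,\mathbf E\int_0^\theta p(S_s)\,ds\le\mathbf E[e^{\beta\theta}w(S_\theta)].\tag{8}$$

*Comparison with $N$.* For $x$ in a compact subset of $(\ell,\infty)$ and $(t+s,x)\in\mathcal C$, we claim
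$$w(t+s,x)\le CN(s),\qquad N(s)\le Cp(t+s,x),\tag{9}$$
with $C$ independent of $U$. It suffices to take $s=0$.

Below the barrier we have $LV=-V_t\ge0$, so $e^{2\mu x/\sigma^2}p$ is nondecreasing in $x$. Since $N(0)=\int_0^\ell p(t,y)\,dy$, the second inequality follows.

For the first, apply (8) on rectangles with lower side $y\in(0,\ell)$. Send first the upper side and then the duration to infinity. We have $w=0$ outside $\mathcal C$ and $w\le p\le C_Uc_t(1+1/y)$, so only exits through the lower side contribute in the limit. The passage time from $x$ to $y$ has density at most $C\min(1,v^{-3/2})$. Thus
$$w(t,x)\le C\int_0^\infty\min(1,v^{-3/2})\,p(t+v,y)\,dv .$$
Integrating over $y\in(0,\ell)$ and using that $N$ is nonincreasing proves (9).

*Absorbing the lateral exits.* Start at $(t,x)\in\mathcal C$, and use the rectangle of duration $\eta\le1$ and half-width $\delta<x-\ell$. Put $I=\mathbf E\int_0^\theta N(s)\,ds>0$. By (8) and (9),
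$$I\le C\,\mathbf E[N(\theta);\,|Z_\theta-x|=\delta]+CN(\eta)\,\mathsf P(\theta=\eta,\ S_\theta\in\mathcal C).$$
Let $\theta'$ be the first time at which $|Z-x|=\delta/2$. Itô's formula for $N(s)(Z_s-x)^2$ gives
$$(\delta/2)^2\,\mathbf E[N(\theta');\,\theta'\le\theta]\le(\sigma^2+|\mu|\delta)I .$$
A lateral exit requires a further displacement of $\delta/2$ within time $\eta$. By the strong Markov property, the lateral term is at most $I/2$ for all sufficiently small $\eta$, independently of $U$. For these $\eta$,
$$0<I\le CN(\eta)\,\mathsf P(\theta=\eta,\ S_\theta\in\mathcal C).\tag{10}$$

Take $x=\ell'$ and $\delta=(\ell'-\ell)/3$. Then (10) shows that $b_U(t+\eta,g)>\ell+2\delta$ for all small $\eta$. Now apply (10) with starting point $\ell+\delta$ and half-width $\delta/2$. This rectangle lies in $\mathcal C$, so $I\ge\frac12\int_0^\eta N$ for small $\eta$. ∎

### A.2 Proof of Theorem 3

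Write $V_n,w_n,b_n,\mathcal C_n$ for the objects associated with $U_n$. Below, $o(1)$ refers to $n\to\infty$ and is uniform over the indicated ranges.

After passing to a subsequence, the closed sets $K_n=\overline{\mathcal C_n}\cup\{x=0\}$ converge in the Kuratowski sense. Their limit has the form
$$K=\{0\le x\le b(t,g)\},$$
with $b$ upper semicontinuous. We will show that the limiting strategy follows $b$.

By a diagonal argument, choose $\varepsilon_n\downarrow0$ such that each point of $K$ is at distance less than $\varepsilon_n$ from $K_n$ for all large $n$. We use two facts. The first follows from Lemma 4 and the second from Kuratowski convergence.

- **(K1)** If $0<\ell<\ell'<b(t_*,g_*)$, there are $g_n\to g_*$ such that, for large $n$, $b_n(t,g_n)>\ell$ on $[t_*+\varepsilon_n,t_*+\eta]$. Here $\eta>0$ depends only on $\ell,\ell'$.
- **(K2)** A compact set disjoint from $K$ has a neighborhood on which $w_n=0$ for all large $n$.

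Positive affine changes of $U_n$ affect neither $b_n$ nor the optimal strategies. We use this freedom to normalize near a given point.

**Lemma 5 (Local limit).** *Let $0<\ell<\ell'<b(t_*,g_*)$, and put $t_n=t_*+\varepsilon_n$. There are $\eta=\eta(\ell,\ell')>0$, levels $g_n\to g_*$ and normalizations with $U_n(g_n)=0$ such that, along a subsequence, the functions $u_n=V_n(\cdot,\cdot,g_n)$ are caloric on $Q_n=[t_n,t_*+\eta]\times[0,\ell]$ and $\|u_n-u\|_{C^1(Q_n)}\to0$. The limit $u$ is smooth and caloric, with $u_x>0$ for $x>0$ and $u_t(t_*,x)<0$ for $0<x<\ell$.*

*Proof.* Take equally spaced $\ell<\ell_1<\ell_2<\ell'$. By (K1) we may arrange $b_n(t_n,g_n)>\ell_2$. Apply Lemma 4 with $(\ell_1,\ell_2)$, and call its time constant $2\eta$. Normalize so that $U_n(g_n)=0$ and $N(2\eta)=1$.

On $[t_n,t_n+2\eta]\times[0,\ell_1]$, the caloric function $u_n$ vanishes at $x=0$ and lies in $[0,1]$ at the final time. Its values at $x=\ell_1$ are at least one and have bounded time integral. The Poisson representation bounds all its derivatives away from these last two sides, and gives a positive lower bound at each interior point. So a subsequence converges to a caloric $u$ that is positive for $x>0$. Since $e^{2\mu x/\sigma^2}u_x$ is nondecreasing in $x$ and $u(t,0)=0$, we have $u_x>0$ for $x>0$.

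We know that $u_t\le0$. Suppose it vanishes at some $(t_*,x)$ with $0<x<\ell$. By the strong maximum principle, $\phi=u(t_*,\cdot)$ then satisfies $L\phi=0$.

Put $x'=(1-c_\eta)\ell/8$, and take $T$ from Lemma 3 with $M=\ell$. Run an optimal strategy from $(t_n,\ell/2,g_n)$. Let $\theta$ be the minimum of $T$, $\tau$ and the hitting time of $\ell$ by $Z$. Monotonicity in time and (2) give
$$V_n(S_\theta)\le u_n(t_n,X_\theta+G_\theta)\le u_n(t_n,Z_\theta).$$
Nothing is paid up to time $\eta\wedge\theta$, so $G_\theta\le c_\eta Z_\theta$.

Let $A$ be the event that $Z$ stays in $(\ell/4,3\ell/4)$ through time $T$. On $A$, either $X_\theta=0$ or $\theta=T$. In both cases Lemma 3 and (2) improve the bound to
$$V_n(S_\theta)\le u_n(t_n,x'+c_\eta Z_\theta)\le u_n(t_n,Z_\theta-x').$$
Since $\mathbf E\phi(Z_\theta)=\phi(\ell/2)$, equality in (3) yields
$$\phi(\ell/2)\le\phi(\ell/2)-\kappa\mathsf P(A)+o(1).$$
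This is a contradiction. ∎

In the setting of Lemma 5, write $g(a)=g_*+c_{t_*}a$. For $a>0$, $y\ge0$ and $y+a<\ell$, inequality (2) gives
$$\limsup_{n\to\infty,\ (y',a')\to(y,a)}V_n(t_n,y',g(a'))\le u(t_*,y+a).\tag{11}$$
Call $(y,a)$ *costless* if equality holds. This means that paying $a$ from surplus $y+a$ loses nothing in the limit. The left side of (11) is upper semicontinuous, so costless pairs form a relatively closed set.

**Lemma 6.** *If $(y,a)$ is costless, then $y>0$ and $y\ge b(t_*,g(a))$.*

*Proof.* Pass to a subsequence with $(y_n,g_n')\to(y,g(a))$ and $V_n(t_n,y_n,g_n')\to u(t_*,y+a)$.

Suppose first that $y=0$. Choose $\rho_n\to0$ with $y_n/\rho_n\to0$, and put $g_n''=g_n'+c_{t_n}\rho_n$. Stop an optimal strategy at ruin or when $Z$ reaches $\rho_n$. The latter happens first with probability $o(1)$. So (2) and (3) give
$$V_n(t_n,y_n,g_n')\le U_n(g_n'')+o(1)\,V_n(t_n,\rho_n,g_n').$$
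Hence $U_n(g_n'')\ge u(t_*,a)-o(1)$.

Since $u_t(t_*,a)<0$, there is $\kappa>0$ with $u(t,a+\kappa(t-t_*))\le u(t_*,a)$ for $t\ge t_*$ near $t_*$. For such $t\ge t_n$, it follows that
$$u_n\big(t,a+\kappa(t-t_*)-o(1)\big)\le V_n(t,0,g_n'').$$
Theorem 2 now gives
$$V_n(t,x,g_n'')\ge u\big(t,x+a+\kappa(t-t_*)\big)-o(1)$$
on a small rectangle $[t_n,t_*+\eta']\times[0,x_1]$. The left side is supercaloric and $u$ is caloric. Thus, for $0<x<x_1$ and the corresponding exit time $\theta$,
$$\liminf V_n(t_n,x,g_n'')\ge\mathbf E\,u(t_*+\theta,Z_\theta+a+\kappa\theta)>u(t_*,x+a).$$
This contradicts (11). So no pair $(0,a)$ is costless.

Next suppose $0<y<\ell''<\min\{b(t_*,g(a)),\ell-a\}$. By (K1) and (2), there are $g_n''\to g(a)$ such that $V_n(\cdot,\cdot,g_n'')$ is caloric and uniformly bounded on some $[t_n,t_*+\eta']\times(0,\ell'')$. Along a subsequence, $V_n(t_n,\cdot,g_n'')$ converges locally uniformly to an analytic function $\phi\le u(t_*,\cdot+a)$.

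Since $g_n''-g_n'\to0$, inequality (2) shows that equality holds at $y$. For each $a'\in(0,a)$ we therefore have $u_n(t_n,y+a')\le V_n(t_n,y,g_n'')$ for large $n$. By Theorem 2, equality holds on $[y,\ell'')$. By analyticity it holds on $(0,\ell'')$. Closedness then makes $(0,a)$ costless, which we have excluded. ∎

The next lemma shows that the barrier cannot drop immediately to the right of a level. It prevents a vanishingly small payment from changing the threshold that applies in the limit.

**Lemma 7.** *For all $(t_*,g_*)$, we have $b(t_*,g_*)=\limsup_{g\downarrow g_*}b(t_*,g)$.*

*Proof.* Suppose not. By upper semicontinuity there are $a_0>0$ and $x_0<\ell<b(t_*,g_*)$ such that
$$h(a):=a+b(t_*,g(a))<x_0\qquad(0<a\le a_0).$$
Apply Lemma 5. For $x\in(x_0,\ell)$, define
$$a(x)=\min\{a>0:h(a)\ge x\}\in(a_0,x].$$

*Step 1: $a(\cdot)$ is strictly increasing.* Let $0<a'<a<a(x)$. The segment $\{(t_*,x-\alpha,g(\alpha)):a'\le\alpha\le a\}$ misses $K$. By (K2) and Proposition 2, there is $\eta'>0$ such that, for large $n$,
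$$V_n(t,x'-a,g(a))=V_n\big(t,\,x'-a+(a-\alpha)e^{\beta(t-t_*)},\,g(\alpha)\big)\tag{12}$$
whenever $t_*\le t\le t_*+\eta'$, $x'\ge x$ and $a'\le\alpha\le a$. Taking $\alpha=a'$ gives
$$V_n(t,x'-a,g(a))\ge u_n(t,x'-a').\tag{13}$$
As $a'$ is arbitrary, $V_n(t_n,x-a,g(a))\to u(t_*,x)$. So $(x-a,a)$ is costless for $a<a(x)$, and also for $a=a(x)$ by closedness. Lemma 6 gives $a(x)<x$ and $h(a(x))=x$. The nondecreasing function $a(\cdot)$ is therefore strictly increasing.

Choose $x_0<x_2<x_3<x_4<\ell$, and put $a_2=a(x_2)$. Then choose
$$a_3\in(a_2,a(x_3)),\qquad x_1\in(\max\{x_0,a_2\},x_2),\qquad\kappa=\beta(a_3-a_2)/2 .$$

*Step 2: an upper bound for $V_n$.* On $[t_n,t_*+\eta']\times[x_3,x_4]$, the function
$$d_n(t,x)=V_n(t,x-a_3,g(a_3))-u_n(t,x)$$
is supercaloric. Take $a'<a_0$ and $\eta'\le a'$ small. By (13) and (2),
$$-Ca'\le d_n\le C(t-t_*)+o(1),$$
where $C$ does not depend on $a'$. Test $\partial_td_n\le-Ld_n$ against a fixed smooth probability density $\chi$ supported in $(x_3,x_4)$, and integrate from $t_n$. This gives
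$$\int d_n(t,x)\chi(x)\,dx\le Ca'(t-t_*)+o(1).$$

Since $u_x$ is bounded below near $[x_3,x_4]$, we can fix $a'$ so small that, for each $t$, some $x\in[x_3,x_4]$ satisfies
$$V_n(t,x-a_3,g(a_3))<u_n\big(t,x+\kappa(t-t_*)+o(1)\big).$$
For $\alpha\in[a_0,a_2]$, equation (12) writes the left side as $V_n(t,y,g(\alpha))$ with $y\ge x-\alpha+2\kappa(t-t_*)$. Hence
$$V_n(t,y,g(\alpha))<u_n\big(t,\,y+\alpha-\kappa(t-t_*)+o(1)\big).\tag{14}$$
By the contrapositive of Theorem 2, (14) holds for every $y\in[0,x_3-\alpha]$.

*Step 3: a maximum principle.* For small $\rho>0$, consider the box
$$t_n\le t\le t_*+\rho,\qquad a_0\le\alpha\le a_2,\qquad|y+\alpha-x_1|\le\rho,$$
on which $y>0$. Compare $V_n(t,y,g(\alpha))$ with
$$\Phi=u\big(t,y+\alpha-\kappa(t-t_*)\big)+\varepsilon\big[(y+\alpha-x_1)^2+t-t_*\big]-\varepsilon^2(\alpha-a_0).$$
For small $\varepsilon$ we have $\mathscr L\Phi<0$ and $\Phi_y>0$. Consequently
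$$\Phi_y-c_t\Phi_g=(1-c_t/c_{t_*})\Phi_y+\varepsilon^2c_t/c_{t_*}>0 .$$

By Lemma 6, $(x_1-a_2,a_2)$ is not costless, since $x_1<h(a_2)$. So, for $\rho$ and then $\varepsilon$ small, $V_n-\Phi$ is eventually below a negative constant on the face $\alpha=a_2$. By (14), the same holds on the faces $t=t_*+\rho$ and $|y+\alpha-x_1|=\rho$. On the other hand, Step 1 shows that $V_n-\Phi\to0$ at $(t,y,\alpha)=(t_n,x_1-a_0,a_0)$.

For large $n$, the maximum of $V_n-\Phi$ is therefore attained at a point $P$ off those faces. A small payment from $P$ stays in the box, so
$$w_n(P)\ge(\Phi_y-c_t\Phi_g)(P)>0.$$
Thus $V_n$ is caloric in $(t,y)$ near $P$. Maximality gives $\mathscr L(V_n-\Phi)(P)\le0$, which contradicts $\mathscr L\Phi<0$. ∎

**Proof of Theorem 3.** Fix a sample point at which the almost sure convergences of Lemma 1 hold and Proposition 2 holds for every $n$. The preceding lemmas are deterministic, so we may use subsequences that depend on this point.

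At continuity times $s>0$, the states $(s,X^n_s,G^n_s)\in K_n$ converge to $(s,X_s,G_s)$, which therefore lies in $K$. Right-continuity gives (B1).

Suppose (B2) fails at a level $m\ge G_0$. Put $t_*=T_m$, and choose
$$X^{(m)}<\ell<\ell'<b(t_*,m).$$
By Lemma 7, there are levels $g_*>m$, arbitrarily close to $m$, with $b(t_*,g_*)>\ell'$.

*Case 1: $G_{t_*}=m$.* Take $\eta$ from (K1). Choose a continuity time $s'\in(t_*,t_*+\eta)$ such that $(Y_s-m)/c_s<\ell$ on $[t_*,s']$. Then choose $g_*<G_{s'}$ as above, and take $g_n\to g_*$ from (K1). By right-continuity, $G_s<g_*$ at some continuity time $s\in(t_*,s')$.

For large $n$, the $n$th strategy passes $g_n$ during $[s,s']$, with surplus below $\ell$. By (K1) this state lies in $\mathcal C_n$, contrary to Proposition 2.

*Case 2: $G_{t_*}>m$.* Here $t_*>0$, because $m\ge G_0$. Choose $g_*\in(m,G_{t_*})$ as above, and normalize as in Lemma 5 at $(t_*,g_*)$. Put
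$$y(g)=(Y_{t_*}-g)/c_{t_*},$$
so that $0<y(g_*)<\ell$. We will show that small payments from the state $(t_*,y(g_*),g_*)$ are costless.

Choose
$$(g_*-G_{t_*-})/c_{t_*}<y_1<y_2<y_3<X_{t_*-}.$$
Take $s<t_*$ so close to $t_*$ that $X_s>y_3$, $G_s+c_{t_*}y_1>g_*$ and $t_*-s<\eta(y_2,y_3)$. By (B1), Lemma 5 also applies at $(s,G_s)$. It provides levels $g_n^-\to G_s$ such that, along a subsequence,
$$V_n(t_n,y_2,g_n^-)-V_n(t_n,y_1,g_n^-)\ge\kappa N_n,\tag{15}$$
where
$$N_n=V_n\big(\tfrac{s+t_*}2,y_1,g_n^-\big)-U_n(g_n^-).$$
Inequality (15) does not depend on the normalization, so we keep the one at $(t_*,g_*)$.

Let $J\subset(G_{t_*-},G_{t_*})$ be a compact interval with $g_*$ in its interior and $y(\min J)>y_2$. The $n$th strategy passes all levels $g\in J$ in a time interval shrinking to $t_*$, with surplus $y(g)+o(1)$. Let $s_n\le t_*$ be the left endpoint of such an interval. Proposition 2 and Lemma 4, applied to finitely many pairs of surplus values, give
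$$b_n(s_n,g)\le y(g)+o(1)\quad\text{uniformly on }J.$$
So, for every $\varepsilon>0$ and large $n$, the function
$$g\mapsto V_n\big(s_n,(Y_{t_*}+\varepsilon-g)/c_{s_n},g\big)$$
is constant on $J$. Monotonicity in time and the second assertion of Lemma 3 now give, for every $\varepsilon>0$,
$$V_n(t_n,y(g),g)\le V_n(t_n,y(g')+\varepsilon,g')+o(1)N_n\qquad(g,g'\in J).\tag{16}$$

We claim that $N_n$ is bounded. Immediate liquidation shows that $V_n(t_n,y_1,g_n^-)\ge U_n(g_n)=0$ for large $n$. Apply (15), monotonicity, and (16) with $g=\min J$ and $g'=g_n$. This yields
$$\kappa N_n\le u_n(t_n,\ell)+o(1)N_n,$$
which proves the claim.

Finally, apply (16) with $g=g_n$ and $g'=g(a)$. Since $\varepsilon$ is arbitrary, $(y(g_*)-a,a)$ is costless for all small $a>0$. Lemma 6 gives $b(t_*,g(a))<\ell$ for these $a$. As $b(t_*,g_*)>\ell$, this contradicts Lemma 7.

Both cases are impossible, so (B2) holds. ∎
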